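\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\N{\mathcal N}
\def\one{\mathbf 1}
\def\tO{\widetilde O}
\def\swap{\textup{swap}}

\begin{document}
\title{\bf Finite-Sample False Discovery Rate Control for Fixed-Design Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed-design knockoff filter controls the false discovery rate (FDR) at every sample size, but its guarantee is tied to the Gaussian linear model. In logistic regression with continuous features, no informative statistic has the sign symmetry on which the filter rests. This paper shows that the symmetry can be replaced by an inequality that holds in every generalized linear model with canonical link and known dispersion. The inequality comes from moving the response at random so that the sufficient statistics of the nuisance coefficients are preserved \emph{on average}. We use it to obtain (i) a knockoff filter whose FDR is at most the nominal level for every design, coefficient vector and sample size, (ii) a proof that, in regular problems with up to nearly $\sqrt n$ features, this filter asymptotically makes the same selections as the Gaussian filter with the full Fisher information, and (iii) a test for a single coefficient that is valid in finite samples and has the asymptotic power of the Wald test. The required correction has a closed form and involves no search over nuisance parameters.
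\end{abstract}

\section{Introduction}

The knockoff filter of \citet{BC15} selects variables in the Gaussian linear model with finite-sample control of the FDR, the expected fraction of selected features whose coefficient is zero. It treats the design $X\in\R^{n\times p}$ as fixed and allows a wide choice of importance statistics. In their study of the TREX, \citet{BGLM} showed that these statistics may also use $\|Y\|_2$, and hence the whole sufficient statistic of the model. Their proof acts on the response: swapping a null feature with its knockoff amounts to applying an orthogonal map to $Y$, and this map preserves the distribution of $Y$.

This suggests asking whether knockoffs need Gaussian noise at all, or only sufficiency. The natural test case is the generalized linear model (GLM) with canonical link,
\begin{equation}\label{eq:glm}
Y_i\sim P_{x_i^\top\beta^*}\ \text{independently},\qquad P_\eta(dy)=e^{\eta y-A(\eta)}\nu(dy),
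\end{equation}
where $x_i^\top$ is the $i$th row of $X$ and $\nu$ is a known measure on $\R$ that is not a point mass. Logistic and Poisson regression are the main examples.

Existing guarantees for \eqref{eq:glm} each give something up. Model-X knockoffs \citep{CFJL} and their conditional version \citep{HJ20} need a model for the features. Data splitting \citep{DLXL} is justified asymptotically, and approximate co-sufficient sampling \citep{BJ22} is valid up to an error term. Exact conditional tests \citep{Cox58,MP95} degenerate when the features are continuous. Universal inference \citep{WRB} is valid in finite samples but becomes very conservative as nuisance parameters are added \citep{TD22}. Maximizing a $p$-value over the nuisance parameters \citep{BB94,Duf06} is in general a non-convex problem in $p-1$ dimensions. Recent advances in fixed-design selection \citep{FTMK,SJ26} remain within the linear model.

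We construct a fixed-design knockoff filter for \eqref{eq:glm} that controls the FDR with no error term and no condition on $X$ or $\beta^*$. To our knowledge, it is the first. In place of an orthogonal map, we use a \emph{random} modification of $Y$ that preserves $X_{-j}^\top Y$ in expectation, where $X_{-j}$ omits the $j$th column. The unknown coefficients enter the change in log-likelihood linearly, so Jensen's inequality eliminates them. What remains is a computable lower bound on a likelihood ratio, which we call a \emph{certificate}. Section~\ref{sec:main} derives it.

In Section~\ref{sec:knockoff}, we show that this one-sided bound suffices for FDR control. That step uses the leave-one-out argument of \citet{BCS20} and the e-value view of knockoffs \citep{WR22,RB24}. The likelihood ratios in \citet{BCS20} involve the unknown distribution, whereas certificates can be computed and used to correct the selection.

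In Section~\ref{sec:power}, we prove that the correction is asymptotically free when the linear predictors are bounded, the leverages are balanced and $p$ is slightly smaller than $\sqrt n$. This is essentially the classical range for normal approximation in exponential families \citep{Por88}. We also obtain an efficient finite-sample test for one coefficient.

\section{Main Proposal}\label{sec:main}

\subsection{Why Exact Symmetry Is Not Available}

Knockoffs rely on statistics $W_j$ whose sign is symmetric when $\beta^*_j=0$ and tends to be positive otherwise. The following is a form of the classical degeneracy of exact logistic regression. Its hypothesis holds for almost every design with $p\ge2$.

\begin{lemma}
In logistic regression, suppose that $y\mapsto X_{-j}^\top y$ is injective on $\{0,1\}^n$. If a possibly randomized statistic satisfies $\P_\beta(W_j>0)=\P_\beta(W_j<0)$ whenever $\beta_j=0$, then it does so for every $\beta$.
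\end{lemma}
\begin{proof}
Let $s(y)=\E[\operatorname{sign}(W_j)\mid Y=y]$. The assumption says that $\sum_y s(y)\exp(\beta_{-j}^\top X_{-j}^\top y)=0$ for all $\beta_{-j}$. Distinct exponentials are linearly independent, so $s\equiv0$.
\end{proof}

\subsection{Reduction to a Gaussian Working Model}\label{sec:working}

Let $\ell=\max_i x_i^\top(X^\top X)^{+}x_i$ be the largest leverage. The method uses constants $B,\tau,\kappa>0$ and $\pi,\alpha\in(0,1)$. Its validity does not depend on their values. For $n\ge3$, our defaults are
\begin{equation}\label{eq:defaults}
B=\log^2n,\qquad \tau=\log^{-3}n,\qquad\kappa=\sqrt{\ell/p},\qquad \pi=\alpha=1/\log n .
\end{equation}

First, if some $|Y_i|$ exceeds $B$, we stop and select nothing. Otherwise we replace $\nu$ by its restriction to $[-B,B]$. Conditionally on not stopping, \eqref{eq:glm} holds exactly for the restricted measure, with the same $\beta^*$. For binary responses and $B\ge1$, this step does nothing.

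Second, we put each row into a pilot sample independently with probability $\pi$. Let $b$ be the maximum likelihood estimator on the pilot, or zero if there is no unique maximizer. Unless stated otherwise, sums and maxima over $i$ now run over the remaining rows. Write $P_i=P_{x_i^\top b}$, let $\mu_i$ and $w_i$ be its mean and variance, and set
\[
H=\sum_iw_ix_ix_i^\top,\qquad h_i=x_i^\top H^{-1}x_i,\qquad \check\beta=b+H^{-1}\sum_ix_i(Y_i-\mu_i).
\]
If $H$ is singular, we again select nothing.

Third, we draw an independent $g\sim\N(0,I_p)$ and form
\begin{equation}\label{eq:Z}
G=H/(1+\tau^2),\qquad Z=G(\check\beta+\tau H^{-1/2}g).
\end{equation}
The working model is $Z\sim\N(G\beta^*,G)$. This is the law of the feature--response inner products in a Gaussian linear model with Gram matrix $G$ and unit noise. We do not assume that it is accurate.

\subsection{How to Certify a Shift}

Fix a feature $j$ and a number $d$, and let $e_j$ be the $j$th canonical basis vector. We seek a random modification of $Y$ that shifts $Z$ by $de_j$ on average. We begin with the jump rates
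\[
\rho_i(y,y')=\kappa+\{v_i(y'-y)\}_+,\qquad v_i=d\,x_i^\top G^{-1}e_j .
\]
Their total mass and mean displacement at the observed response are
\[
a_i=\int\rho_i(Y_i,y')\,P_i(dy'),\qquad m_i=\int(y'-Y_i)\rho_i(Y_i,y')\,P_i(dy').
\]
These jumps give the desired shift only approximately. We correct them by setting
\begin{gather*}
R=\sum_i(m_i-w_iv_i)x_i,\qquad u_i=x_i^\top H^{-1}R,\\
k_i(y')=\rho_i(Y_i,y')-u_i(y'-\mu_i),\qquad V_i=\int(y'-Y_i)^2k_i(y')\,P_i(dy').
\end{gather*}
Call the shift \emph{admissible} if
\begin{equation}\label{eq:adm}
\kappa+2B\max_i|v_i|\le\tfrac12\qquad\text{and}\qquad 2B\max_i|u_i|\le\kappa .
\end{equation}
In that case $\rho_i\le1/2$, $k_i\ge0$ and $\int k_i\,dP_i=a_i$. Independently for each $i$, let $Y_i^\dagger$ stay at $Y_i$ with probability $1-a_i$, and otherwise let it jump to a draw from $k_iP_i/a_i$. Since $\sum_iw_iu_ix_i=R$,
\begin{equation}\label{eq:mean}
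\sum_ix_i\,\E[Y_i^\dagger-Y_i\mid Y]=\sum_i(m_i-w_iu_i)x_i=\sum_iw_iv_ix_i=(1+\tau^2)\,d\,e_j .
\end{equation}
Thus every sufficient statistic except the $j$th is preserved on average.

We never need to draw $Y^\dagger$. Define the certificate by $C_j(d)=0$ if \eqref{eq:adm} fails, and otherwise by
\begin{equation}\label{eq:cert}
\begin{split}
\log C_j(d)={}&\sum_i(1-a_i)\log\Big(1-\frac{v_i(Y_i-\mu_i)}{1-a_i}\Big)-(1+\tau^2)\,d\,b_j\\
&-\frac{R^\top H^{-1}R}{\kappa}-\frac{1}{2\tau^2}\sum_iV_ih_i .
\end{split}
\end{equation}
Given $H^{-1}$ and the $h_i$, this takes $O(np)$ operations and $O(n)$ one-dimensional integrals. In logistic regression, each integral is a sum of two terms.

\begin{theorem}\label{t:shift}
Condition on the pilot and on not having stopped. Let $f(z\mid y)$ be the density of $Z$ given $Y=y$. If $\beta_j^*=0$, then for all $z\in\R^p$ and $d\in\R$,
\[
\E\big[C_j(d)\,f(z\mid Y)\big]\le\E\big[f(z+de_j\mid Y)\big].
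\]
In particular, $\E[C_j(d)]\le1$.
\end{theorem}

The right-hand side is the true density of $Z$ at $z+de_j$, which depends on $p-1$ unknown coefficients. The certificate depends on none of them. The proof is in Appendix~\ref{app:shift}. It is a variational bound with an auxiliary kernel, in the style of \citet{SKW15}, combined with the constraint \eqref{eq:mean}.

\section{Knockoff Filtering with Certificates}\label{sec:knockoff}

\subsection{Background on the Knockoff Filter}

Using only $X$ and the pilot, choose a diagonal matrix $D$ with $0\preceq D\preceq2G$. As is done for knockoffs based on summary statistics \citep{He22}, draw
\begin{equation}\label{eq:Ztilde}
\tilde Z\mid Y,Z\ \sim\ \N\big(Z-DG^{-1}Z,\ 2D-DG^{-1}D\big).
\end{equation}
Under the working model,
\begin{equation}\label{eq:gauss}
\begin{pmatrix}Z\\ \tilde Z\end{pmatrix}\sim\N\left(\begin{pmatrix}G\beta^*\\(G-D)\beta^*\end{pmatrix},\begin{pmatrix}G&G-D\\G-D&G\end{pmatrix}\right).
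\end{equation}
This is the law of the inner products of the response with the features and their knockoffs in \citet{BC15}. When $\beta^*_j=0$, it is invariant under $\swap(j)$, the exchange of $Z_j$ and $\tilde Z_j$.

Let $W=W(Z,\tilde Z)\in\R^p$ be any \emph{antisymmetric} statistic, meaning that $\swap(j)$ changes the sign of $W_j$ and leaves the other entries unchanged. The function $W$ may depend on $X$ and the pilot. The usual lasso statistics qualify. The knockoff+ filter at level $q_0$ selects $S_0=\{j:W_j\ge T\}$, where
\begin{equation}\label{eq:T}
T=\min\left\{t\in\{|W_1|,\dots,|W_p|\}\setminus\{0\}:\frac{1+\#\{k:W_k\le-t\}}{\max(1,\#\{k:W_k\ge t\})}\le q_0\right\}
\end{equation}
and $\min\emptyset=\infty$.

\subsection{Proposed Filter}

The operation $\swap(j)$ shifts $Z$ by $d_je_j$, where $d_j=\tilde Z_j-Z_j$. We divide the certificate for this shift by its Gaussian counterpart:
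\begin{equation}\label{eq:E}
E_j=C_j(d_j)\exp\big\{d_j(G^{-1}Z)_j+d_j^2\sigma_j^2/2\big\},\qquad \sigma_j^2=(G^{-1})_{jj}.
\end{equation}
A strong signal produces a shift too large to be admissible, so we treat strong signals separately. For a target level $q\in(0,1)$, let $t_0=\sqrt{2\log\{2p/(\alpha q)\}}$ and call feature $j$ \emph{flagged} if
\begin{equation}\label{eq:flag}
\max_{s\in\{-1,1\}}C_j(s\,t_0/\sigma_j)\ge\frac{2p}{\alpha q}.
\end{equation}
Algorithm~\ref{alg} gives the full procedure. The largest set in its last step exists because \eqref{eq:select} is preserved under unions, and it can be found by sorting the $\bar E_j$.

\begin{algorithm}[ht]
\caption{The certified knockoff filter at level $q$.}\label{alg}
\begin{algorithmic}
\STATE Compute $G$ and $Z$ as in Section~\ref{sec:working}, and draw $\tilde Z$ from \eqref{eq:Ztilde}.
\STATE Compute $W$, $T$ and $S_0$ at level $q_0=(1-\alpha)^2q$.
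\FOR{$j\in S_0$}
\STATE Set $\bar E_j=1$ if $j$ is flagged, and $\bar E_j=E_j$ otherwise.
\ENDFOR
\STATE Return the largest $\hat S\subseteq S_0$ such that
\begin{equation}\label{eq:select}
(1-\alpha)\,q\,|\hat S|\,\bar E_j\ge1+\#\{k:W_k\le-T\}\quad\text{for all }j\in\hat S .
\end{equation}
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Justification}

\begin{theorem}\label{t:FDR}
In model \eqref{eq:glm}, for every $n$, $p$, $X$ and $\beta^*$, and for every antisymmetric statistic $W$, Algorithm~\ref{alg} satisfies
\[
\E\left[\frac{\#\{j\in\hat S:\beta^*_j=0\}}{\max(1,|\hat S|)}\right]\le q .
\]
\end{theorem}

The expectation is over the response and the randomization of the algorithm. The theorem allows a poor pilot estimate, separable binary data, rare events and high-leverage rows. It is proved in Appendix~\ref{app:FDR}.

\section{Statistical Performance}\label{sec:power}

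\subsection{Comparison with the Gaussian Filter}

Fix $\nu$ and $q$, use the defaults \eqref{eq:defaults}, and let $n\to\infty$, with $p$, $X$ and $\beta^*$ depending on $n$. We make two assumptions.
\begin{enumerate}
\item[(A1)] All $x_i^\top\beta^*$ lie in a fixed compact subset of the interior of $\{\eta:A(\eta)<\infty\}$.
\item[(A2)] $X$ has full column rank, and $p\,\ell\log^Kn\to0$ for every fixed $K$.
\end{enumerate}
For balanced leverages, $\ell=O(p/n)$, assumption (A2) permits $p=n^{1/2-\gamma}$ for any $\gamma>0$. No sparsity, minimal signal strength or bound on the correlation between features is assumed. Let $\mathcal I=\sum_{i=1}^nA''(x_i^\top\beta^*)x_ix_i^\top$ be the Fisher information of the full, untruncated sample.

\begin{theorem}\label{t:power}
Assume (A1) and (A2), and choose $D$ and $W$ arbitrarily as in Section~\ref{sec:knockoff}. The algorithm can be coupled with a pair $(Z^\circ,\tilde Z^\circ)$, whose law given the pilot is exactly \eqref{eq:gauss}, so that with probability tending to one:
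\begin{enumerate}
\item[(i)] $(1-o(1))\,\mathcal I\preceq G\preceq(1+o(1))\,\mathcal I$;
\item[(ii)] $(Z,\tilde Z)=(Z^\circ,\tilde Z^\circ)$;
\item[(iii)] $\hat S$ equals the knockoff+ selection computed from $W(Z^\circ,\tilde Z^\circ)$ at level $q_0=(1-o(1))q$.
\end{enumerate}
\end{theorem}

The whole distribution of the selected set is therefore asymptotically that of the Barber--Cand\`es filter in a Gaussian model with the same coefficients and, to first order, the same information. The proof is in Appendix~\ref{app:power}.

\subsection{Testing a Single Coefficient}

To test $\beta_j^*=0$ at level $q$, let $\hat z=(G^{-1}Z)_j/\sigma_j$ and draw an independent $U\sim\N(0,1)$. Compute $E_j$ from \eqref{eq:E} with $d_j=(U-\hat z)/\sigma_j$. Provided the procedure has not stopped, reject if $j$ is flagged, or if
\[
|\hat z|\ge\Phi^{-1}(1-q_0/2)\qquad\text{and}\qquad E_j\ge1-\alpha .
\]
Here $\Phi$ is the standard normal distribution function and $q_0=(1-\alpha)^2q$.

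\begin{theorem}\label{t:test}
For every design and every $\beta^*$ with $\beta^*_j=0$, this test rejects with probability at most $q$. Under (A1) and (A2), its rejection probability at any $\beta^*$ is
\[
\P\Big(\big|U+\beta^*_j/\sqrt{(\mathcal I^{-1})_{jj}}\big|\ge\Phi^{-1}(1-q/2)\Big)+o(1).
\]
\end{theorem}

The leading term is the asymptotic power of the Wald test. The proof is in Appendix~\ref{app:test}.

\section{Discussion}

The argument of \citet{BGLM} moves the response by a map that preserves its distribution. We have shown that a random move preserving the nuisance sufficient statistics in mean is enough. Such moves exist in logistic regression even when no two response vectors share a sufficient statistic. Maximizing the variational bound of Appendix~\ref{app:shift} over all jump densities that satisfy \eqref{eq:mean} is a convex problem, one for each feature and shift. This parallels the use of feature-indexed subproblem values for inference with the TREX. Our closed form comes from one feasible point.

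The results have limits. The procedure is randomized, and it needs a canonical link and known dispersion. We prove power only under (A1) and (A2). When $p$ is proportional to $n$, where classical likelihood approximations fail \citep{SC19}, Theorem~\ref{t:FDR} still holds but the filter may select nothing. Finally, the defaults \eqref{eq:defaults} were chosen to keep the proofs simple, and we have not studied power numerically at moderate sample sizes.

\appendix
\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proof of Theorem~\ref{t:shift}}\label{app:shift}

The first condition in \eqref{eq:adm} does not involve $Y$. If it fails, then $C_j(d)=0$ and there is nothing to prove, so assume that it holds. Put $r_i(y')=\int\rho_i(y,y')P_i(dy)\le1/2$. Because $t_+-(-t)_+=t$,
\begin{equation}\label{eq:ra}
r_i(Y_i)-a_i=v_i(Y_i-\mu_i).
\end{equation}
Consider the nonnegative kernels
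\[
K_i(y,dy')=\{1-r_i(y)\}\,\delta_y(dy')+\rho_i(y,y')\,P_i(dy'),
\]
where $\delta_y$ is the point mass at $y$. They need not have total mass one, but they preserve $P_i$:
\[
\int P_i(dy)K_i(y,dy')=\{1-r_i(y')\}P_i(dy')+r_i(y')P_i(dy')=P_i(dy').
\]
Let $P=\bigotimes_iP_i$ and $K=\bigotimes_iK_i$. The true law of $Y$ has density $\Lambda(y)\propto\exp\{(\beta^*-b)^\top\sum_ix_iy_i\}$ with respect to $P$. Writing $F(y)=\Lambda(y)f(z+de_j\mid y)$, we get
\begin{equation}\label{eq:invariance}
\E[f(z+de_j\mid Y)]=\int F\,dP=\int P(dy)\int K(y,dy')F(y').
\end{equation}

Fix a value $y$ of $Y$ for which the shift is admissible, and let $\E^\dagger$ average over the move $Y^\dagger$. Define the importance weight $\omega_i=\{1-r_i(y_i)\}/(1-a_i)$ if coordinate $i$ stays, and $\omega_i=\rho_i(y_i,Y_i^\dagger)/k_i(Y_i^\dagger)$ if it jumps. A jump that lands on $y_i$ counts as a jump. By a change of measure and Jensen's inequality,
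\begin{align}
\int K(y,dy')F(y')&\ge\E^\dagger\Big[F(Y^\dagger)\prod_i\omega_i\Big]\notag\\
&\ge\exp\Big\{\E^\dagger\log F(Y^\dagger)+\sum_i\E^\dagger\log\omega_i\Big\}.\label{eq:jensen}
\end{align}
We bound the three contributions to the exponent.

First, \eqref{eq:mean} and $\beta_j^*=0$ give
\[
\E^\dagger\log\Lambda(Y^\dagger)=\log\Lambda(y)-(1+\tau^2)\,d\,b_j .
\]
This is where the nuisance coefficients disappear.

Second, by \eqref{eq:Z}, $\log f(z\mid y)$ is a constant minus
\[
\frac1{2\tau^2}\Big\|H^{-1/2}\Big\{(1+\tau^2)z-Hb-\sum_ix_i(y_i-\mu_i)\Big\}\Big\|_2^2 .
\]
By \eqref{eq:mean}, replacing $(z,y)$ by $(z+de_j,Y^\dagger)$ does not change the mean of the vector in braces. The $Y_i^\dagger$ are independent with variances at most $V_i$. Hence
\[
\E^\dagger\log f(z+de_j\mid Y^\dagger)\ge\log f(z\mid y)-\frac1{2\tau^2}\sum_iV_ih_i .
\]

Third, write $\rho_i$ for $\rho_i(y_i,\cdot)$. We have $k\log(k/\rho)\le(k-\rho)^2/\rho+(k-\rho)$, $\int(k_i-\rho_i)\,dP_i=0$ and $\rho_i\ge\kappa$. Therefore $\int k_i\log(k_i/\rho_i)\,dP_i\le u_i^2w_i/\kappa$. With \eqref{eq:ra}, this yields
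\[
\E^\dagger\log\omega_i\ge(1-a_i)\log\Big(1-\frac{v_i(y_i-\mu_i)}{1-a_i}\Big)-\frac{u_i^2w_i}{\kappa}.
\]

Since $\sum_iu_i^2w_i=R^\top H^{-1}R$, the three bounds show that \eqref{eq:jensen} is at least $\Lambda(y)f(z\mid y)C_j(d)$. For inadmissible $y$, this lower bound on $\int K(y,dy')F(y')$ is trivial. Substituting into \eqref{eq:invariance} proves the first claim. Integrating over $z$ proves the second.\qed

\section{Proof of Theorem~\ref{t:FDR}}\label{app:FDR}

It suffices to argue conditionally on the pilot and on not having stopped.

\begin{lemma}\label{l:swap}
Let $\tilde Z$ be drawn from a kernel that depends on $(Y,Z)$ only through $Z$. Suppose that the law $Q$ of $(Z,\tilde Z)$ obtained by applying this kernel to $Z\sim\N(0,G)$ is invariant under $\swap(j)$. If $\beta_j^*=0$, then for every measurable $\psi\ge0$,
\[
\E\big[E_j\,\psi(Z,\tilde Z)\big]\le\E\big[\psi\big((Z,\tilde Z)_{\swap(j)}\big)\big].
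\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the $\N(0,G)$ density and let $f(z)=\E[f(z\mid Y)]$. Given $Y$, the pair $(Z,\tilde Z)$ has density $f(z\mid Y)/\varphi(z)$ with respect to $Q$. Put $d=\tilde z_j-z_j$ and $z'=z+de_j$. The exponential factor in \eqref{eq:E} is $\varphi(z)/\varphi(z')$. Theorem~\ref{t:shift}, applied at each $(z,\tilde z)$, gives
\[
\E[E_j\psi]=\int\psi(z,\tilde z)\frac{\E[C_j(d)f(z\mid Y)]}{\varphi(z')}\,dQ\le\int\psi(z,\tilde z)\frac{f(z')}{\varphi(z')}\,dQ .
\]
Now $z'$ is the first half of $(z,\tilde z)_{\swap(j)}$. By the invariance of $Q$, the last integral equals $\int\psi((z,\tilde z)_{\swap(j)})\{f(z)/\varphi(z)\}\,dQ$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:FDR}]
By Theorem~\ref{t:shift}, Markov's inequality and a union bound, the probability that some null feature is flagged is at most $\alpha q$. If none is flagged, \eqref{eq:select} bounds the false discovery proportion by
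\[
(1-\alpha)q\sum_{j:\beta_j^*=0}E_j\psi_j,\qquad \psi_j=\frac{\one\{W_j\ge T\}}{1+\#\{k:W_k\le-T\}} .
\]
It remains to show that the sum has expectation at most one.

We follow \citet{BCS20}. Let $T_j$ be the threshold \eqref{eq:T} computed after replacing $W_j$ by $|W_j|$. It is unchanged by $\swap(j)$ and equals $T$ when $W_j>0$. Thus $\psi_j=\one\{W_j\ge T_j\}/(1+\#\{k\ne j:W_k\le-T_j\})$. The kernel \eqref{eq:Ztilde} satisfies the hypothesis of Lemma~\ref{l:swap} for every $j$, by \eqref{eq:gauss}. Hence
\[
\sum_{j:\beta_j^*=0}\E[E_j\psi_j]\le\E\left[\sum_{j\in J}\frac1{1+\#\{k\ne j:W_k\le-T_j\}}\right],
\]
where $J=\{j:W_j\le-T_j\}$.

Take $j,k\in J$ with $T_j\le T_k$. Both $W_j$ and $W_k$ are at most $-T_j$. At $t=T_j$, the ratio in \eqref{eq:T} is therefore the same whether $W_j$ or $W_k$ is made positive, so $T_k\le T_j$. All members of $J$ thus share one threshold. Each denominator is at least $|J|$, and the sum is at most one.
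\end{proof}

\section{Proof of Theorem~\ref{t:power}}\label{app:power}

Put $\epsilon=\sqrt{p\ell}$ and $\eta_i=x_i^\top\beta^*$. We write $\tO(a)$ for a quantity bounded by $a\log^Kn$ for some fixed $K$, with probability tending to one and simultaneously over all indices involved. Thus $B$, $1/\pi$ and $1/\tau$ are $\tO(1)$. By (A2), $\tO(\epsilon)$ is smaller than every power of $1/\log n$. Note that $\kappa p=\ell/\kappa=\epsilon$ and $\kappa\le\sqrt\ell\le\epsilon$. The letters $c$ and $C$ denote positive constants depending only on $\nu$ and the set in (A1).

Choose a compact interval $\mathcal K$ in the interior of the natural parameter space that contains a neighborhood of the set in (A1). The laws $P_\eta$, $\eta\in\mathcal K$, have uniformly exponential tails. Hence $\P(\max_{i\le n}|Y_i|>B)\le Cne^{-cB}\to0$, and the first three moments of the truncated laws converge to the untruncated ones uniformly on $\mathcal K$. We condition on $\max_{i\le n}|Y_i|\le B$ and let $A$ refer to the truncated family. For large $n$, we have $c\le A''\le C$ and $|A'''|\le C$ on $\mathcal K$.

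\begin{lemma}\label{l:pilot}
The vector $\delta=X(b-\beta^*)\in\R^n$ satisfies $\|\delta\|_\infty=\tO(\sqrt\ell)$ and $\|\delta\|_2=\tO(\sqrt p)$. Moreover, part (i) of Theorem~\ref{t:power} holds.
\end{lemma}
\begin{proof}
Let $X_0$ and $Y_0$ be the pilot data. By the matrix Chernoff inequality \citep{Tro12},
\begin{equation}\label{eq:split}
\tfrac\pi2X^\top X\preceq X_0^\top X_0\preceq2\pi X^\top X
\end{equation}
except with probability at most $2p\,e^{-\pi/(8\ell)}\to0$. Condition on such a split. Let $H_0$ be the information matrix of the pilot at $\beta^*$, and let $\theta_0=H_0^{-1}X_0^\top(Y_0-\E Y_0)$. Each entry of $X\theta_0$ is a linear combination of the centered pilot responses whose squared coefficients sum to at most $C\ell/\pi$. Hoeffding's inequality gives $\|X\theta_0\|_\infty=\tO(\sqrt\ell)$. Also $\E\|X\theta_0\|_2^2\le Cp/\pi$, so $\|X\theta_0\|_2=\tO(\sqrt p)$.

The gradient of the negative pilot log-likelihood at $\beta^*+\theta_0$ is $X_0^\top\xi$, where
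\[
\xi_i=A'(\eta_i+x_i^\top\theta_0)-A'(\eta_i)-A''(\eta_i)x_i^\top\theta_0 .
\]
Hence $\|\xi\|_2\le C\|X\theta_0\|_\infty\|X\theta_0\|_2=\tO(\epsilon)$. Every $\theta$ satisfies $\|X\theta\|_\infty\le\sqrt\ell\,\|X\theta\|_2$. On the ellipsoid $\{\beta^*+\theta:\|X(\theta-\theta_0)\|_2\le1\}$, all linear predictors therefore lie in $\mathcal K$, and the Hessian is at least $c\pi X^\top X$. On the boundary of the ellipsoid, the objective exceeds its value at the center by at least $c\pi/2-\|\xi\|_2>0$. By strict convexity, $b$ is the unique minimizer and lies inside. This proves the bounds on $\delta$.

It follows that $w_i=A''(\eta_i)+\tO(\sqrt\ell)$. By \eqref{eq:split}, the pilot rows contribute at most $C\pi\mathcal I$ to the information. Since $\pi,\tau\to0$, part (i) follows.
\end{proof}

From now on, we condition on a pilot for which these conclusions hold. Put $c_i=H^{-1/2}x_i$. Since $\sum_iw_ic_ic_i^\top=I$ and $w_i\ge c$,
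\begin{equation}\label{eq:frame}
\|c_i\|_2^2=h_i\le C\ell,\qquad \sum_ic_ic_i^\top\preceq CI,\qquad\sum_ih_i\le Cp,\qquad\sum_ih_i^2\le C\epsilon^2 .
\end{equation}
In particular, $\|\sum_ic_iy_i\|_2\le C\|y\|_2$ for every vector $y$.

\begin{lemma}\label{l:clt}
The total variation distance between the law of $Z$ and $\N(G\beta^*,G)$ is $\tO(\epsilon)$.
\end{lemma}
\begin{proof}
Let $\xi_i=Y_i-\E Y_i$ and $\Xi=\sum_ic_i\xi_i+\tau g$. Then
\[
H^{1/2}(G^{-1}Z-\beta^*)=\Xi+\sum_ic_i(\E Y_i-\mu_i+w_i\delta_i).
\]
By Taylor's theorem, $|\E Y_i-\mu_i+w_i\delta_i|\le C\delta_i^2$. The last sum is thus a deterministic vector of norm $\tO(\epsilon)$. It suffices to compare $\Xi$ with $\N(0,(1+\tau^2)I)$.

The gradient of the log-density of $\Xi$, evaluated at $\Xi$, is $-\E[g\mid\Xi]/\tau$. Subtracting the Gaussian score $-\Xi/(1+\tau^2)$ leaves $\Gamma/(1+\tau^2)$, where
\[
\Gamma=\E\Big[\sum_ic_i\xi_i-g/\tau\ \Big|\ \Xi\Big].
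\]
The Gaussian logarithmic Sobolev inequality \citep{Gro75} bounds the Kullback--Leibler divergence by $(1+\tau^2)/2$ times the mean squared norm of this score difference. By Pinsker's inequality, it is enough to prove $\E\|\Gamma\|_2^2=\tO(\epsilon^2)$.

We use a resampling identity in the spirit of \citet{Bon20}. Let $\xi'$ be an independent copy of $\xi$, and set
\begin{gather*}
\Delta_i=\xi_i'-\xi_i,\qquad L_i=\exp\Big(\frac{\Delta_ic_i^\top g}{\tau}-\frac{\Delta_i^2h_i}{2\tau^2}\Big),\qquad N_i=L_i-1-\frac{\Delta_ic_i^\top g}{\tau}.
\end{gather*}
For bounded $\psi$, shifting $g$ and then exchanging $\xi_i$ with $\xi_i'$ gives
\[
\E[\Delta_iL_i\psi(\Xi)]=\E[\Delta_i\psi(\Xi+\Delta_ic_i)]=-\E[\Delta_i\psi(\Xi)].
\]
We may therefore add $\frac12\sum_ic_i\Delta_i(1+L_i)$ inside the conditional expectation that defines $\Gamma$. Averaging the terms in $\Delta_i$ and $\Delta_i^2$ over $\xi'$ yields
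\[
\Gamma=\E\Big[(M-I)g/\tau+\tfrac12\sum_ic_i\Delta_iN_i\ \Big|\ \Xi\Big],\qquad M=\tfrac12\sum_i\{A''(\eta_i)+\xi_i^2\}c_ic_i^\top .
\]

The matrix $\E M-I=\sum_i\{A''(\eta_i)-w_i\}c_ic_i^\top$ has operator norm $\tO(\sqrt\ell)$. By independence and \eqref{eq:frame},
\[
\E\|(M-I)g\|_2^2=\|\E M-I\|_F^2+\tfrac14\sum_i\operatorname{Var}(\xi_i^2)h_i^2=\tO(\epsilon^2).
\]
Next, put $t_{ik}=\Delta_i\Delta_kc_i^\top c_k/\tau^2$, so that $|t_{ik}|\le1$ for large $n$. The expectation of $N_iN_k$ over $g$ is $e^{t_{ik}}-1-t_{ik}$, which lies in $[0,t_{ik}^2]$. Hence
\[
\E\Big\|\sum_ic_i\Delta_iN_i\Big\|_2^2\le\tO(1)\sum_{i,k}|c_i^\top c_k|^3\le\tO(\ell)\Big\|\sum_ic_ic_i^\top\Big\|_F^2=\tO(\epsilon^2).
\]
Conditional expectation does not increase mean squares, so $\E\|\Gamma\|_2^2=\tO(\epsilon^2)$.
\end{proof}

\begin{lemma}\label{l:expand}
Let $z_j=\check\beta_j/\sigma_j$. Simultaneously for all $j$ and all $|\zeta|\le\log n$,
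\[
\log C_j(\zeta/\sigma_j)=-(1+\tau^2)(\zeta z_j+\zeta^2/2)+\tO(\epsilon).
\]
\end{lemma}
\begin{proof}
For $d=\zeta/\sigma_j$, we have $v_i=\zeta\gamma_i$ with $\gamma_i=x_i^\top G^{-1}e_j/\sigma_j$. Direct calculation and the Cauchy--Schwarz inequality give
\[
\sum_iw_i\gamma_i^2=1+\tau^2,\qquad\|\gamma\|_2\le C,\qquad\|\gamma\|_\infty\le C\sqrt\ell .
\]
Differentiating in the natural parameter shows that every bounded function $\phi$ satisfies
\begin{equation}\label{eq:bias}
\Big|\E\phi(Y_i)-\int\phi\,dP_i\Big|\le2B\|\phi\|_\infty|\delta_i| .
\end{equation}

We first bound $R$. By the definition of $m_i$,
\[
H^{-1/2}R=-\kappa\sum_ic_i(Y_i-\mu_i)+\zeta\sum_ic_i\gamma_i\{\phi_i(Y_i)-w_i\},
\]
where $\phi_i(y)=\int(y'-y)^2\one\{v_i(y'-y)>0\}P_i(dy')$. The first sum has mean of norm at most $C\|\delta\|_2$ and total variance at most $Cp$. Its contribution is $\tO(\kappa\sqrt p)=\tO(\sqrt\ell)$.

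In the second sum, $0\le\phi_i\le4B^2$, and $\int\phi_i\,dP_i=w_i$ by symmetry whenever $v_i\neq0$. For $\zeta\ne0$, \eqref{eq:frame} and \eqref{eq:bias} show that its mean has norm $\tO(\|\gamma\|_2\|\delta\|_\infty)=\tO(\sqrt\ell)$. By the bounded differences inequality, its deviation from the mean has norm $\tO((\sum_i\gamma_i^2h_i)^{1/2})=\tO(\sqrt\ell)$, except with probability $n^{-2}$. This sum depends on $\zeta$ only through its sign, so a union bound over $2p$ cases covers all $j$ and $\zeta$. Therefore
\[
R^\top H^{-1}R/\kappa=\tO(\ell/\kappa)=\tO(\epsilon),\qquad |u_i|\le\sqrt{h_i}\,\|H^{-1/2}R\|_2=\tO(\ell)=\kappa\,\tO(\epsilon).
\]
In particular, all the shifts are admissible with probability tending to one.

Next, $V_i\le4B^2a_i$ and $a_i\le\kappa+2B|v_i|$. By \eqref{eq:frame},
\[
\sum_iV_ih_i\le\tO(1)\Big\{\kappa\sum_ih_i+\|v\|_2\Big(\sum_ih_i^2\Big)^{1/2}\Big\}=\tO(\epsilon).
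\]

Finally, put $s_i=v_i(Y_i-\mu_i)$. Both $a_i$ and $|s_i|$ are $\tO(\epsilon)$, and $\sum_is_i^2=\tO(1)$. By Taylor's theorem, the first sum in \eqref{eq:cert} equals $-\sum_is_i-\frac12\sum_is_i^2+\tO(\epsilon)$. The definition of $\check\beta$ gives
\[
\sum_is_i+(1+\tau^2)\,d\,b_j=(1+\tau^2)\,\zeta z_j .
\]
Since $\sum_i\gamma_i^4\le C\ell$, Hoeffding's inequality and \eqref{eq:bias} give $\sum_i\gamma_i^2(Y_i-\mu_i)^2=1+\tau^2+\tO(\sqrt\ell)$ for all $j$. Substituting these estimates into \eqref{eq:cert} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}]
Part (i) is in Lemma~\ref{l:pilot}. For part (ii), use Lemma~\ref{l:clt} to couple $Z$ with $Z^\circ\sim\N(G\beta^*,G)$, and apply the same kernel \eqref{eq:Ztilde} to both.

For part (iii), it suffices to show that every feature is flagged or has $E_j\ge1-\alpha$. Indeed, \eqref{eq:T} then implies that $S_0$ itself satisfies \eqref{eq:select}. Note that $t_0\to\infty$ and $t_0=O(\sqrt{\log n})$.

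If $|z_j|\ge2t_0$, apply Lemma~\ref{l:expand} with $\zeta=-t_0\operatorname{sign}(z_j)$. The log-certificate is at least $3t_0^2/2-o(1)\ge t_0^2/2$, so $j$ is flagged.

Suppose that $|z_j|<2t_0$. By \eqref{eq:Z}, $(G^{-1}Z)_j/\sigma_j=z_j+\tau U_j$, where $U_j$ is a centered Gaussian with variance at most one. The condition $D\preceq2G$ implies $D_{jj}\sigma_j^2\le2$. By \eqref{eq:Ztilde},
\[
\zeta_j:=d_j\sigma_j=-D_{jj}\sigma_j^2(z_j+\tau U_j)+U_j',
\]
where $U_j'$ is a centered Gaussian with variance at most four. With probability tending to one, $U_j$, $U_j'$ and $\zeta_j$ are $O(\sqrt{\log n})$ for all such $j$. Lemma~\ref{l:expand} now gives
\begin{equation}\label{eq:logE}
\log E_j=\tau\zeta_jU_j-\tau^2(\zeta_jz_j+\zeta_j^2/2)+\tO(\epsilon)=O(\tau\log n)+\tO(\epsilon)=o(\alpha).
\end{equation}
Hence $E_j\ge1-\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{t:test}}\label{app:test}

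Set $\tilde Z=Z+d_je_j$. This keeps $Z_{-j}$ and replaces $\hat z$ by $U$. If $Z\sim\N(0,G)$, then $\hat z$ is standard normal and independent of $Z_{-j}$, so the law of $(Z,\tilde Z)$ is invariant under $\swap(j)$. When $\beta_j^*=0$, Lemma~\ref{l:swap} therefore gives
\[
\E\big[E_j\one\{|\hat z|\ge\Phi^{-1}(1-q_0/2)\}\big]\le\P\big(|U|\ge\Phi^{-1}(1-q_0/2)\big)=q_0 .
\]
By Markov's inequality, the rejection probability is at most $\alpha q+q_0/(1-\alpha)=q$.

Now assume (A1) and (A2). The following statements hold with probability tending to one. If $j$ is flagged, Lemma~\ref{l:expand} implies $|z_j|\ge t_0/2\to\infty$, so $|\hat z|$ exceeds the critical value. If $j$ is not flagged, then $|z_j|<2t_0$, and \eqref{eq:logE} applies with $\zeta_j=U-\hat z$, so $E_j\ge1-\alpha$. The test thus rejects exactly when $|\hat z|\ge\Phi^{-1}(1-q_0/2)$.

By Lemma~\ref{l:clt}, the law of $\hat z$ given the pilot is within $o(1)$ of $\N(\beta_j^*/\sigma_j,1)$ in total variation. Since $\sigma_j^2/(\mathcal I^{-1})_{jj}\to1$ in probability and $q_0\to q$, the claim follows.\qed

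\end{document}
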